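\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\td}{\stackrel{d}{\to}}
\newcommand{\tp}{\stackrel{p}{\to}}
\newcommand{\rem}[1]{\medskip\noindent{\bf Remark #1.}}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of Theorem~\ref{#1}.}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large Inference of high quantiles from block data with\\ unknown scales and clustered extremes}

\vspace{20pt}

{\small
\noindent{\bf Abstract.} We study the estimation of the extreme value index and high quantiles of a heavy-tailed distribution from the $r+1$ largest values in each of $k$ blocks, when every block has its own unknown scale and extremes may cluster within blocks. The usual block estimators are then inconsistent in general. We determine the exact limit, as $k\to\infty$, of the minimax error for the index, for every $r$ and every class of cluster size distributions closed under stochastic decrease. If clusters have at most $s$ members, $s+1$ values per block give a $\sqrt k$-consistent estimator, whereas with $s$ values the minimax error is infinite. If the cluster size has a bounded $q$-th moment, $q\ge2$, the minimax rate is $(kr)^{-1/2}+r^{1-q}$, with an extra extrapolation factor for high quantiles. One tapered Hill--Weissman estimator attains these rates for all $q$. Furthermore, we obtain empirical likelihood confidence intervals which need no estimate of the dependence structure.

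\vspace{10pt}
\noindent{\bf 2020 Mathematics Subject Classification:} 62G32, 62C20, 60G70
}

\section{Introduction}\label{intro}

The risk of a rare event is often measured by a quantile beyond the range of the data. For heavy tails the standard tools are the estimators of Hill~\cite{Hill} and Weissman~\cite{Weissman}. They remain valid for one long, weakly dependent series; see, e.g., Hsing~\cite{Hsing} and Drees~\cite{Drees}.

Many records consist instead of short lists, such as the largest few losses of each year or the largest few rainfalls at each station. For such block data, Davydov et al.~\cite{DPR} and Paulauskas~\cite{Paul} estimated the tail index from the ratio of the two largest values in each block, and Qi~\cite{Qi} averaged the Hill estimators of the blocks. Qi, Xie and Yang~\cite{QXY} then obtained estimators and empirical likelihood intervals for high quantiles. Similar averages are used in distributed inference; see Chen et al.~\cite{CLZ} and Daouia et al.~\cite{DPS}.

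In applications the blocks differ in scale, because of inflation, exposure or location. Also, one storm or one fire may supply several of the largest values of a block. These difficulties have been treated separately. The index estimators just mentioned are unaffected by block scales, but their theory assumes independence within blocks. Daouia et al.~\cite{DPS} remove serial dependence by filtering, which needs the whole series. B\"ucher and Haufs~\cite{BH} show that clustering makes the independence likelihood estimator based on the two largest values inconsistent, and they correct it when all blocks have the same scale.

In this paper we allow both difficulties. They turn out to be partly confounded, so that in general no correction can restore consistency for a fixed number of values per block. We find the exact extent of this confounding, and we find the minimax rate jointly in the number $k$ of blocks and the number $r+1$ of values per block. The average of Hill estimators has negligible bias only if $r$ is much larger than $k$. For the tapered estimator proposed here, $r\gg k^{1/(2q-3)}$ suffices when the cluster size has $q$ moments, and $r$ of order $\log k$ suffices when it has an exponential moment. Neither order can be improved by any method. To our knowledge, neither the identification limit nor these rates were known.

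Several ingredients come from elsewhere. The confounding of heterogeneity with contagion goes back to Feller~\cite{Feller}, and our bias formula is an extreme value counterpart of the panel bias of Nickell~\cite{Nickell}. Generating functions for the mean gaps of a point process were used by Brunet and Derrida~\cite{BD}. They also observed that the cascades of Ruelle~\cite{Ruelle} have the same gaps as a Poisson process, and our least favourable model is a truncated two-level cascade. Its counts follow, up to the truncation, the discrete stable law of Steutel and van Harn~\cite{SvH}. Weighted sums of log-spacings were introduced by Cs\"org\H{o} et al.~\cite{CDM}. What is new here is that weights which are flat at both ends remove the effect of clustering to the best possible order.

Section~\ref{main} contains the model, the estimators and the minimax results. Section~\ref{elk} gives confidence intervals, and Section~\ref{examples} works out examples. The proofs are collected in Section~\ref{proofs}.

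\section{Estimators of high quantiles}\label{main}

Let $\{X_t\}$ be a strictly stationary sequence of positive random variables with marginal distribution $F$, where $1-F$ is regularly varying with index $-1/\gamma$ for some $\gamma>0$. Write $U(y)=F^-(1-1/y)$ and $x_p=U(1/p)$.

There are $k$ independent blocks. The $i$-th is distributed as $(c_iX_1,\dots,c_iX_m)$, where $c_i>0$ is an unknown constant. After rescaling $X_t$ we may assume $\prod_i c_i=1$. Thus $x_p$ is the geometric mean of the quantiles of the blocks, and it is their common quantile when the scales are equal. We assume $mp\le1$ throughout. Only the $n=r+1\ge2$ largest values of each block are observed, and their logarithms are denoted by $Y^{(i)}_1\ge\dots\ge Y^{(i)}_n$. A bar denotes an average over the blocks, and $D_j=\bar Y_j-\bar Y_{j+1}$.

A \emph{shape} is a random sequence $1=Q(1)\ge Q(2)\ge\dots\ge0$ with $\mu=\sum_j\E Q(j)<\infty$. Its \emph{cluster size} $N$ has the distribution $P(N\ge j)=\E Q(j)$, so that $\E N=\mu$. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit rate Poisson process, and let $Q_1,Q_2,\dots$ be independent copies of $Q$, independent of this process. Arrange the finite numbers among $\Gamma_l/Q_l(j)$, $l,j\ge1$, as $\tau_1\le\tau_2\le\cdots$. We assume that the order statistics $X_{m,1}\ge X_{m,2}\ge\cdots$ of $X_1,\dots,X_m$ satisfy, for each fixed $n$,
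\begin{equation}\label{limit}
\big(X_{m,j}/U(m)\big)_{j\le n}\td\big((\mu\tau_j)^{-\gamma}\big)_{j\le n}\quad\mbox{as }m\to\infty.
\end{equation}
This is the standard limit for regularly varying time series under mixing and anticlustering conditions; see Davis and Hsing~\cite{DH} and Basrak and Segers~\cite{BS}. The extremal index is $1/\mu$, and independent data have $N=1$.

Couple each block with a copy of the limit, and write
\begin{equation}\label{model}
Y_j^{(i)}=b_i-\gamma\log(\mu\tau_j^{(i)})+\gamma\varepsilon_j^{(i)},\qquad
\log x_p=\bar b-\gamma\log(mp)+\gamma\varepsilon_0,
\end{equation}
where $b_i=\log(c_iU(m))$ and the pairs $(\tau^{(i)},\varepsilon^{(i)})$ are independent and identically distributed (iid). The error of the extreme value approximation is measured by
\[
\eta=|\varepsilon_0|+\max_{1\le j\le n}\big\{(\E\varepsilon_j^{(1)})^2+k^{-1}\Var(\varepsilon_j^{(1)})\big\}^{1/2}.
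\]
The \emph{limiting model} is \eqref{model} with $\eta=0$. Its unknown parameters are $\gamma>0$, the law of $Q$, and $b_1,\dots,b_k\in\mathbb R$. Our upper bounds hold for every $\eta$, and our lower bounds hold already in the limiting model.

\rem{1} The limiting model is related to finite blocks in Lemma~\ref{finite}. For polynomially mixing sequences and fixed $r$, the requirement $\sqrt k\,\eta\to0$ reduces to the usual bias conditions $\sqrt k\,\E\varepsilon_j^{(1)}\to0$ and $\sqrt k\,\varepsilon_0\to0$. For independent data with a second-order term of order $y^\rho$, we have $\eta=O((m/r)^\rho+r/m)$.

\medskip

We begin with the estimator $\widehat\gamma=r^{-1}\sum_{j=1}^r jD_j$ of Qi~\cite{Qi}. For independent copies $N_1,N_2,\dots$ of $N$, define the renewal and harmonic renewal sequences
\[
u_j=\sum_{l\ge0}P(N_1+\dots+N_l=j),\qquad h_j=h_j(N)=\sum_{l\ge1}\frac1lP(N_1+\dots+N_l=j).
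\]

\begin{theorem}\label{bias}
In the limiting model, $\E D_j=\gamma h_j$ and $\E\widehat\gamma=\gamma(1-\kappa_r)$, where
\[
\kappa_r=\frac1r\sum_{j=1}^r jP(N>j)\,u_{r-j}\ge0 .
\]
If $0<P(N=1)<1$, then $\kappa_r>0$ for all $r$, and $r\kappa_r\to\E[N(N-1)]/(2\mu)$ as $r\to\infty$.
\end{theorem}

Thus the bias always makes the tail look lighter. The estimator of $\log x_p$ in \cite{QXY} has the form $\bar Y_n-(\log(mp)+O(1))\widehat\gamma$. If $r$ is fixed, $k\to\infty$, $\eta\to0$ and $mp\to0$, the ratio of the estimated to the true quantile is $(mp)^{\gamma\kappa_r+o_p(1)}$, which tends to zero when $\kappa_r>0$.

How much of this error can be removed depends on what is known about $N$. Let $\cC$ be a nonempty class of distributions on $\{1,2,\dots\}$ with finite means. We call $\cC$ \emph{hereditary} if it contains every distribution on $\{1,2,\dots\}$ which is stochastically smaller than one of its members. An upper bound on $N$ or on one of its moments defines such a class, and so does a lower bound on the extremal index. We write $N\in\cC$ when the law of $N$ is in $\cC$.

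For $0<a\le1$ let $S_a$ have the Sibuya distribution,
\[
\E z^{S_a}=1-(1-z)^a,\qquad P(S_a>j)=\prod_{l=1}^j\Big(1-\frac al\Big),
\]
and set
\[
a_r=a_r(\cC)=\inf\{a\in(0,1]:\ \min(S_a,r+1)\in\cC\}.
\]
Fix $\alpha\in(0,1/2)$. The \emph{minimax error} $e(k,r,\cC)$ is the infimum of those $t$ for which some estimator $g$ satisfies $P(|\log(g/\gamma)|>t)\le\alpha$ throughout the limiting model with $N\in\cC$. For $\delta>0$ define the confidence set
\[
I(\delta)=\Big\{g>0:\ \inf_{N'\in\cC}\sum_{j=1}^r|D_j/g-h_j(N')|\le\delta\Big\}.
\]

\begin{theorem}\label{exact}
Let $\cC$ be hereditary, and let $k,r\ge1$.

\noindent{\rm(a)} If $N\in\cC$, then $P(\gamma\notin I(\delta))\le2(\sqrt{r/k}+r\eta)/\delta$. Any two points $g_1\le g_2$ of $I(\delta)$ satisfy $g_1/g_2\ge a_r-r(e^{2\delta}-1)$.

\noindent{\rm(b)} Let $a_r<a<1$ and $\gamma>0$. The limiting model with index $\gamma$, no clustering and suitable iid random $b_i$ gives the same law of the data as a limiting model with index $\gamma/a$, equal $b_i$ and $N\in\cC$.

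\noindent{\rm(c)} With the convention $1/0=\infty$,
\[
\frac12\log\frac1{a_r}\le e(k,r,\cC)\le\frac12\log\frac1{(a_r-8\alpha^{-1}r^{3/2}k^{-1/2})_+}.
\]
In particular, $e(k,r,\cC)\to\frac12\log(1/a_r)$ as $k\to\infty$.
\end{theorem}

For the class $\{N\le s\}$ we have $a_r=0$ if $r<s$, and $a_r=1$ if $r\ge s$. In the second case there is an explicit estimator. Let $R_j(x)$ be the coefficient of $z^j$ in
\[
(1-z)^{-1}\exp\Big(-x\sum_{l=1}^rD_lz^l\Big).
\]
Let $1/\widetilde\gamma$ be the smallest positive root of the polynomial $R_r$, and put
\[
\widetilde\mu=\sum_{j=0}^{r-1}R_j(1/\widetilde\gamma),\qquad
\log\widetilde x_p=\bar Y_1+\widetilde\gamma\Big(\log\frac{\widetilde\mu}{mp}-c_E\Big),
\]
where $c_E$ is Euler's constant.

\begin{theorem}\label{root}
Fix $r$, $\gamma$ and a shape with $P(N\le r)=1$. Let $k\to\infty$, $\sqrt k\,\eta\to0$ and $mp\to0$. Then the above estimators exist with probability tending to one, and
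\[
\sqrt k(\widetilde\gamma-\gamma)\td N(0,\sigma^2),\qquad
\frac{\sqrt k}{|\log(mp)|}(\log\widetilde x_p-\log x_p)\td N(0,\sigma^2),
\]
where $\sigma^2=\gamma^2\Var(H)/(\E H)^2$ and $H=\sum_{j=1}^rP(N>r-j)\log(\tau_{j+1}/\tau_j)$.
\end{theorem}

We now allow unbounded clusters and arbitrary $k$ and $r$. Fix $\beta\in(0,1/12]$ and an infinitely differentiable function $\phi:\mathbb R\to[0,1]$ which equals $1$ on $[3\beta,1-3\beta]$ and vanishes outside $[2\beta,1-2\beta]$. Let $V_n$ be the mean of $n$ independent uniform variables on $[-1,1]$, and define nonrandom weights by
\[
\phi_n(x)=\E\phi(x-\beta V_n),\qquad w_j=\frac{\phi_n(j/n)}{\sum_{l=1}^r\phi_n(l/n)}.
\]
The smoothing by $V_n$ is the classical construction of cutoff functions by repeated convolution. It is needed only for exponential moments. With $\psi$ the digamma function, set
\[
T_i=\sum_{j=1}^rw_j\,j\,(Y_j^{(i)}-Y_{j+1}^{(i)}),\quad
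B_i=\sum_{j=1}^rw_jY_{j+1}^{(i)},\quad
\lambda=\sum_{j=1}^rw_j\psi(j+1)-\log(mp).
\]
The \emph{tapered estimators} are
\[
\widehat\gamma_w=\bar T,\qquad \log\widehat x_{p,w}=\bar B+\lambda\widehat\gamma_w .
\]
Put $L=\log(n/(mp))$, and let $\|\cdot\|_q$ denote the $L^q$ norm. The \emph{risk} of an estimator $g$ of $\gamma$ is $\|g-\gamma\|_2/\gamma$. The risk of an estimator $y$ of $\log x_p$ is $\|y-\log x_p\|_2/(\gamma L)$.

\begin{theorem}\label{minimax}
Let $\cC=\{\E N^q\le M\}$, where $q\ge2$ and $M>1$. There are positive constants $c$ and $C$, depending only on $\cC$, $\beta$ and $\phi$, such that the following hold for all $k,r\ge1$ and $mp\le1$.

\noindent{\rm(a)} If $N\in\cC$, the risks of $\widehat\gamma_w$ and $\log\widehat x_{p,w}$ are at most
\[
C\big((kr)^{-1/2}+r^{1-q}+\eta\big).
\]
{\rm(b)} For every estimator of $\gamma$, and for every estimator of $\log x_p$, the supremum of the risk over the limiting model with $N\in\cC$ is at least
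\[
c\big((kr)^{-1/2}+r^{1-q}\big).
\]
For $\cC=\{\E e^{\nu N}\le M\}$, where $\nu>0$ and $M>e^\nu$, the same statements hold with $r^{1-q}$ replaced by $e^{-cr}$ in {\rm(a)} and by $re^{-\nu r}$ in {\rm(b)}.
\end{theorem}

\rem{2} The tapered estimators do not depend on $\cC$, and they use no estimate of the extremal index. They also lose little when there is no clustering. In the limiting model with $N=1$ we have $\Var(\widehat\gamma_w)=\gamma^2k^{-1}\sum_jw_j^2$, and $\limsup_{r\to\infty}r\sum_jw_j^2\le(1-8\beta)^{-1}$. For small $\beta$ this is close to the variance $\gamma^2/(kr)$ of $\widehat\gamma$.

\rem{3} The least favourable $b_i$ in Theorem~\ref{exact}(b) have variance $\gamma^2\pi^2(a^{-2}-1)/6$, which is small when $a$ is near $1$. They are unbounded, however, and we do not claim the same lower bounds if the scales are known to lie in a fixed compact subset of $(0,\infty)$. For estimators of $\gamma$ which use only ratios within blocks, the lower bounds hold even when all scales are equal. By Lemma~\ref{finite}(c), the two models in Theorem~\ref{exact}(b) are realized, up to total variation distance $2kn^3/m$ each, by an iid sequence and by a stationary $r$-dependent sequence.

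\section{Empirical likelihood and adjusted empirical likelihood methods}\label{elk}

Under clustering the spacings within a block are dependent, so we use one estimating function for each block:
\[
z_i(y)=T_i+(\bar B-y)/\lambda,\qquad i=1,\dots,k.
\]
Using $\bar B$ in place of $B_i$ keeps the variation of the scales out of these functions. Following Owen~\cite{Owen}, define
\[
\mathcal L(y)=-2\log\sup\Big\{\prod_{i=1}^k(k\pi_i):\ \pi_i\ge0,\ \sum_{i=1}^k\pi_i=1,\ \sum_{i=1}^k\pi_iz_i(y)=0\Big\}.
\]
The adjusted statistic $\mathcal{AL}(y)$ of Chen et al.~\cite{CVA} is defined in the same way from the $k+1$ points $z_1(y),\dots,z_k(y),-d_k\bar z(y)$, where $0<d_k=o(k)$. Let $s_k^2$ be the sample variance of $T_1,\dots,T_k$.

\begin{theorem}\label{wilks}
Let $k,r\to\infty$ and $\sqrt{kr}\,\eta\to0$, with arbitrary scales $c_i$. Assume either that $\E N^q\le M$ for some $q>2$ and $k=o(r^{2q-3})$, or that $\E e^{\nu N}\le M$ and $\log k\le cr$ with $c$ as in Theorem~\ref{minimax}. Then, at the true value $y_0=\log x_p$,
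\[
\frac{\sqrt k}{\lambda s_k}(\log\widehat x_{p,w}-y_0)\td N(0,1),\qquad
\mathcal L(y_0)\td\chi_1^2,\qquad \mathcal{AL}(y_0)\td\chi_1^2 .
\]
\end{theorem}

If $c(\alpha)$ is the upper $\alpha$ point of $\chi^2_1$, it follows that $\{y:\mathcal L(y)<c(\alpha)\}$ and $\{y:\mathcal{AL}(y)<c(\alpha)\}$ cover $\log x_p$ with probability tending to $1-\alpha$. The exponent $2q-3$ is sharp: by Theorem~\ref{minimax}(b), no estimator has risk $O((kr)^{-1/2})$ uniformly over the class when $k/r^{2q-3}\to\infty$.

\section{Examples}\label{examples}

The values in this section are calculated from the formulas above; no simulation is involved.

\medskip
\noindent{\bf (a) Autoregression.} For a heavy-tailed AR(1) sequence with positive coefficient and extremal index $\theta$, we have $P(N>j)=(1-\theta)^j$, and hence $jh_j=1-(1-\theta)^j$. With two values per block, $\widehat\gamma$ converges to $\theta\gamma$. For $\theta=1/2$ it underestimates $\gamma$ by $50\%$, $23\%$ and $11\%$ when $r=1$, $4$ and $9$. The relative bias of $\widehat\gamma_w$ decays exponentially in $r$.

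\medskip
\noindent{\bf (b) Finite dependence.} An $\ell$-dependent sequence has $N\le\ell+1$. For this class, $\ell+2$ values per block are therefore sufficient, and by Theorem~\ref{exact}(b) and Lemma~\ref{finite}(c) they are necessary. For $\ell=0$ we recover $\widetilde\gamma=D_1$. For $\ell=1$,
\[
\widetilde\gamma=\tfrac12\Big(D_1+D_2+\sqrt{(D_1+D_2)^2-2D_1^2}\,\Big).
\]

\noindent{\bf (c) Moment classes.} For $\epsilon=1-a$ and any function $f$,
\[
\E f(\min(S_a,n))=f(1)+\epsilon\sum_{j=1}^r\frac{f(j+1)-f(j)}{j}\prod_{l=1}^{j-1}\Big(1+\frac\epsilon l\Big).
\]
For $f(x)=x^q$ with $q>1$, and for $f(x)=e^{\nu x}$, an upper bound on this expectation forces $\epsilon\log r\to0$, so the products tend to $1$ uniformly. For $f(x)=x$ the sum telescopes to
\begin{equation}\label{meanS}
\E\min(S_a,n)=\prod_{l=1}^r(1+\epsilon/l).
\end{equation}
In all three cases $1-a_r>0$ for every $r$ when $M>f(1)$, and we obtain Table~\ref{tab}.

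\begin{table}[ht]
\centering
\caption{The relative error which cannot be removed by adding blocks}\label{tab}
\medskip
\begin{tabular}{l|l}\hline\hline
Class $\cC$ & $1-a_r$ as $r\to\infty$\\\hline
$\E N\le M$ & $\sim\log M/\log r$\\
$\E N^q\le M$, $q>1$ & $\sim(M-1)(1-1/q)\,r^{1-q}$\\
$\E e^{\nu N}\le M$ & $\sim(M-e^\nu)\,r\,e^{-\nu(r+1)}$\\\hline
\end{tabular}
\end{table}

A bound on the extremal index alone helps little. If it is known only to be at least $1/2$, the irreducible factor $1/a_r$ is infinite for $r=1$, and is about $2.28$, $1.59$, $1.35$ and $1.16$ for $r=2$, $4$, $9$ and $99$. For the exponential class and $r\sim t\log k$, Theorem~\ref{exact}(c) shows that the minimax error is at most $k^{-1/2+o(1)}$ if and only if $t\ge1/(2\nu)$.

\section{Proofs}\label{proofs}

We first fix some notation. Positive constants $c$ and $C$ may change from line to line. Write
\[
K(t)=\#\{j:\tau_j\le t\},\qquad R(z)=\sum_{j\ge0}P(N>j)z^j=\frac{1-\E z^N}{1-z}.
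\]
By the definition of $h_j$, for $|z|<1$,
\begin{equation}\label{gf}
\sum_{j\ge1}h_jz^j=-\log(1-\E z^N),\qquad \sum_{j\ge1}\Big(\frac1j-h_j\Big)z^j=\log R(z).
\end{equation}
We often use the fact that $l\log(\Gamma_{l+1}/\Gamma_l)$, $1\le l\le r$, are iid unit exponential variables.

\begin{lemma}\label{counts}
We have $\E z^{K(t)}=\exp\{-t(1-\E z^N)\}$. Moreover,
\[
\E\log(\tau_{j+1}/\tau_j)=h_j,\qquad \sum_{j=1}^r\E\log^2(\tau_{j+1}/\tau_j)\le4 .
\]
\end{lemma}

\begin{proof}
Given their number, the points $\Gamma_l\le t$ form a uniform sample on $(0,t)$. Each contributes to $K(t)$ an independent copy of $\#\{j:Q(j)\ge V\}$, with $V$ uniform on $(0,1)$. This count has the law of $N$, which proves the first formula. The argument needs only $Q(j)\to0$, and not $\mu<\infty$. Next,
\[
\E\log\frac{\tau_{j+1}}{\tau_j}=\int_0^\infty P(K(t)=j)\frac{dt}t=\sum_{l\ge1}P(N_1+\dots+N_l=j)\int_0^\infty\frac{e^{-t}t^{l-1}}{l!}\,dt=h_j .
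\]
Finally, $\tau_1=\Gamma_1$, $\tau_n\le\Gamma_n$, and every $\Gamma_l$ is one of the $\tau_j$. So each of the disjoint intervals $(\tau_j,\tau_{j+1})$, $j\le r$, lies in some $(\Gamma_l,\Gamma_{l+1})$ with $l\le r$. The sum in the lemma is therefore at most $\sum_l\E\log^2(\Gamma_{l+1}/\Gamma_l)=\sum_l2/l^2<4$.
\end{proof}

\begin{lemma}\label{sibuya}
For $0<a\le1$, the coefficient of $z^j$ in $(1-z)^{-1}\exp(-a\sum_lh_lz^l)$ lies between $P(S_a>j)$ and $1$. For $a=1$ it equals $P(N>j)$. Also,
\begin{equation}\label{slope}
P(S_a>j)-P(S_b>j)\ge(b-a)/j,\qquad 0<a\le b\le1,\ j\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Take $S_a$ independent of $N_1,N_2,\dots$. The sum $N^*=N_1+\dots+N_{S_a}$ has generating function $1-(1-\E z^N)^a$. By \eqref{gf} the coefficient is $P(N^*>j)$, and $N^*\ge S_a$. For \eqref{slope}, note that $-\frac{d}{da}\prod_{l=1}^j(1-a/l)\ge\prod_{l=2}^j(1-1/l)=1/j$.
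\end{proof}

\begin{lemma}\label{mimic}
Let $0<a<1$, and let $Z$ be independent of $\{\Gamma_j\}$ with $\E e^{-sZ}=e^{-s^a}$. There is a shape with cluster size $\min(S_a,n)$ for which $(\tau_j)_{j\le n}$ has the law of $((\Gamma_j/Z)^a)_{j\le n}$. Moreover, $\E\log Z=c_E(a^{-1}-1)$ and $\Var(\log Z)=\pi^2(a^{-2}-1)/6$.
\end{lemma}

\begin{proof}
Let $\{A_l\}$ be a Poisson process on $(0,\infty)$ with rate $1/\E\Gamma_1^{-a}$. By Campbell's formula, $\sum_lA_l^{-1/a}$ has the law of $Z$. For each $l$ take an independent unit rate Poisson process $\{\Gamma_{l,j}\}_j$. Given $\{A_l\}$, the points $A_l^{1/a}\Gamma_{l,j}$ form a Poisson process with rate $\sum_lA_l^{-1/a}$. Hence $\{(\Gamma_j/Z)^a\}_j$ has the law of $\{A_l'/Q_l'(j)\}_{l,j}$, where
\[
A_l'=A_l\Gamma_{l,1}^a,\qquad Q_l'(j)=(\Gamma_{l,1}/\Gamma_{l,j})^a .
\]
By the mapping theorem, the pairs $(A_l',Q_l')$ form a Poisson process. Its mean measure gives the set $(0,x]\times B$ the mass
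\[
x\,\E\big[\Gamma_{1,1}^{-a}\,1(Q_1'\in B)\big]\big/\E\Gamma_1^{-a}.
\]
So it is a unit rate Poisson process with iid marks. The number of points $(\Gamma_j/Z)^a$ in $(0,t]$ has generating function $\E\exp\{-Zt^{1/a}(1-z)\}=\exp\{-t(1-z)^a\}$. By the first formula of Lemma~\ref{counts}, the marks have cluster size $S_a$.

Now replace all entries of each mark after the $n$-th by zero. This leaves the $n$ smallest points unchanged and turns the cluster size into $\min(S_a,n)$. The moments of $\log Z$ follow because $(\Gamma_1/Z)^a$ and $\Gamma_1$ are both unit exponential, and $\log\Gamma_1$ has mean $-c_E$ and variance $\pi^2/6$.
\end{proof}

We turn to the tapered estimators. The function $\phi_n$ vanishes outside $[\beta,1-\beta]$ and equals $1$ on $[4\beta,1-4\beta]\supset[1/3,2/3]$. Hence $\sum_l\phi_n(l/n)\ge n/6$. Its derivative is bounded uniformly in $n$, so summation by parts gives
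\begin{equation}\label{abel}
T_i=\sum_{j=1}^nv_jY_j^{(i)},\qquad v_j=jw_j-(j-1)w_{j-1},\qquad |v_j|\le\frac Cn1(j\ge\beta n).
\end{equation}
Let $T_i^\circ$ and $B_i^\circ$ denote $T_i$ and $B_i$ with the terms $\varepsilon_j^{(i)}$ in \eqref{model} deleted. By Lemma~\ref{counts} and $\E\log\tau_1=\psi(1)$,
\begin{equation}\label{means}
\E T_i^\circ=\gamma-\gamma\sum_jw_je_j^{(1)},\qquad
\E B_i^\circ=b_i-\gamma\sum_jw_j\psi(j+1)-\gamma\sum_jw_je_j^{(2)},
\end{equation}
where $e^{(1)}_0=0$, $e_j^{(1)}=1-jh_j$ for $j\ge1$, and $e_j^{(2)}=\log\mu-\sum_{l=1}^j(1/l-h_l)$ for $j\ge0$.

The next lemma is the main step in the upper bound. The individual terms need not be small: if $N=2$, then $e_j^{(1)}=(-1)^{j+1}$ for all $j\ge1$.

\begin{lemma}\label{taper}
Let $e_j$ be either $e_j^{(1)}$ or $e_j^{(2)}$. If $\E N^q\le M$ with $q\ge2$, then $|\sum_jw_je_j|\le Cr^{1-q}$. If $\E e^{\nu N}\le M$, then $|\sum_jw_je_j|\le Ce^{-cr}$. The constants are uniform over each class.
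\end{lemma}

\begin{proof}
For $\mathrm{Re}\,v>0$ put $G(v)=\sum_{j\ge0}e_je^{-jv}$ and $f(v)=R(e^{-v})$. By \eqref{gf}, in the two cases,
\begin{equation}\label{G}
G(v)=-\frac{f'(v)}{f(v)}\qquad\mbox{and}\qquad G(v)=-\frac{\log(f(v)/\mu)}{1-e^{-v}},
\end{equation}
where the logarithm is real for real $v$. Since $0\le h_j\le u_j\le1$, we have $|e_j|\le j+\log\mu$. Therefore
\begin{equation}\label{crude}
|G(v)|\le Cn^2\qquad\mbox{when }\mathrm{Re}\,v=1/n .
\end{equation}

Let $s=1+iy$ with $y$ real, $\Phi(s)=\int\phi(x)e^{sx}dx$ and $\chi(v)=\sinh(\beta v)/(\beta v)$. Then
\[
\Phi_n(s):=\int\phi_n(x)e^{sx}dx=\Phi(s)\,\E e^{s\beta V_n}=\Phi(s)\chi(s/n)^n .
\]
Thus $|\Phi_n(s)|\le e^\beta|\Phi(s)|$, and $\Phi(s)$ decays faster than every power of $|y|$. Fourier inversion gives $\phi_n(x)=(2\pi)^{-1}\int\Phi_n(s)e^{-sx}dy$. Because $\phi_n$ vanishes near $x=0$, differentiation at that point shows that $\int\Phi_n(s)s^ldy=0$ for all $l\ge0$. Hence, for \emph{every} polynomial $P$,
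\begin{equation}\label{parseval}
\sum_j\phi_n(j/n)e_j=\frac1{2\pi}\int_{-\infty}^\infty\Phi_n(s)\,\{G(s/n)-P(s/n)\}\,dy .
\end{equation}

Suppose first that $\E N^q\le M$. On the half disc $\Omega=\{|v|\le1/(2M),\ \mathrm{Re}\,v>0\}$ we have $|f(v)/\mu-1|\le M|v|\le1/2$. Say that a function has an expansion of order $t$ if on $\Omega$ it differs by at most $C|v|^t$ from a polynomial of degree at most $t$ with coefficients bounded by $C$. We have
\[
\Big|e^{-x}-\sum_{0\le l<t}\frac{(-x)^l}{l!}\Big|\le2|x|^t\quad(\mathrm{Re}\,x\ge0,\ t\ge0),\qquad \sum_jj^{q-1}P(N>j)\le M .
\]
So $f$ has an expansion of order $q-1$, and $f'$ has one of order $q-2$. Products preserve expansions of a given order. Substituting $f/\mu-1=O(|v|)$ into the Taylor series of $1/(1+x)$ and $\log(1+x)$, we see that $1/f$ and $\log(f/\mu)$ have expansions of order $q-1$. The latter has zero constant term, and $v/(1-e^{-v})$ is analytic on $|v|\le1$. By \eqref{G}, $G$ has an expansion of order $q-2$ in both cases.

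Let $P$ be the corresponding polynomial. Using the expansion if $s/n\in\Omega$, and \eqref{crude} otherwise, we get
\[
|G(s/n)-P(s/n)|\le Cn^{2-q}|s|^q\qquad\mbox{for all }s=1+iy .
\]
Thus \eqref{parseval} is $O(n^{2-q})$. Division by $\sum_l\phi_n(l/n)\ge n/6$ gives the first bound.

Suppose now that $\E e^{\nu N}\le M$. Then $f$ is analytic with $|f'|\le C$ on $|v|\le\nu/2$. So $G$ extends analytically to a disc $|v|\le2c_0$, on which $|G|\le C$. By Cauchy's estimates, its Taylor polynomial $P$ of degree $d$ satisfies
\[
|G(v)-P(v)|\le C2^{-d}\quad(|v|\le c_0),\qquad |P(v)|\le C(|v|/c_0)^d\quad(|v|\ge c_0).
\]
We have $|\chi(iy)|<1$ for real $y\ne0$, and $|\chi(v)|\le C/|v|$ for $0\le\mathrm{Re}\,v\le1$. By continuity and compactness there is a $c_1>0$ such that
\[
|\chi(v)|\le(2|v|/c_0)^{-c_1}\qquad\mbox{for }|v|\ge c_0,\ 0\le\mathrm{Re}\,v\le c_1 .
\]
For $n\ge1/c_1$ take $d=\lfloor c_1n\rfloor$. The last two displays and \eqref{crude} bound the integrand in \eqref{parseval} by $Cn^22^{-d}|\Phi(s)|$ on the whole line. This gives the second bound. The remaining values of $n$ are covered by enlarging $C$.
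\end{proof}

\begin{lemma}\label{moments}
If $\E N^q\le M$ with $q\ge2$, then $\|T_i^\circ-\E T_i^\circ\|_q+\|B_i^\circ-\E B_i^\circ\|_q\le C\gamma r^{-1/2}$.
\end{lemma}

\begin{proof}
By \eqref{abel} and Minkowski's inequality, it suffices to show that $\xi=\mu\tau_j/j$ satisfies $\|\log\xi\|_q\le Cj^{-1/2}$. The law of $\tau_j$ depends only on the one-dimensional laws of $K$. By Lemma~\ref{counts} we may therefore take $K$ to be a compound Poisson process. Put $K^*(t)=\sup_{s\le t}|K(s)-\mu s|$. The inequalities of Doob and Rosenthal give $\E K^*(t)^q\le C(t+t^{q/2})$.

Since $K(\tau_j-)<j\le K(\tau_j)$ and $\mu\ge1$, on the event $1/2\le\xi\le2$ we have $|\log\xi|\le2|\xi-1|\le2K^*(2j)/j$. The $L^q$ norm of this bound is at most $Cj^{-1/2}$. For the tails,
\begin{align*}
P(\xi\le x)&\le P(K^*(jx)\ge j/2)\le Cx\,j^{-q/2},&&0<x\le1/2,\\
P(\xi>x)&\le P(K^*(jx)\ge jx/2)\le C(jx)^{-q/2},&&x\ge2 .
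\end{align*}
Integrating these bounds completes the proof.
\end{proof}

\begin{lemma}\label{nondeg}
If $\E N^2\le M$, then $\Var(T_i^\circ)\ge\gamma^2/(8n)$ for all $r\ge r_0(M,\beta,\phi)$.
\end{lemma}

\begin{proof}
Take $\gamma=1$. The variable $T_i^\circ$ is a function of $Q_1,\dots,Q_n$ and of the $r$ exponential variables $l\log(\Gamma_{l+1}/\Gamma_l)$. Multiply these $r$ variables by $1-t$, where $t=n^{-1/2}$. The chi-square divergence of the new joint law from the old one is $(1-t^2)^{-r}-1\le e-1<2$.

The change amounts to replacing $\Gamma_l/Q_l(j)$ by $\{\Gamma_l/Q_l(j)^{1/(1-t)}\}^{1-t}$. This is the limiting model with index $1-t$ and shape $Q^{1/(1-t)}\le Q$, whose cluster size also has second moment at most $M$. By \eqref{means} and Lemma~\ref{taper}, the mean of $T_i^\circ$ decreases by $t+O(1/r)$, which is at least $t/2$ for large $r$. The Cauchy--Schwarz inequality, as in the Hammersley--Chapman--Robbins bound, gives $(t/2)^2\le2\Var(T_i^\circ)$.
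\end{proof}

The last lemma justifies the statements about finite blocks in Remarks 1 and 3. Part (c) is a variant of a construction of Mori~\cite{Mori}.

\begin{lemma}\label{finite}
{\rm(a)} Suppose $X_t\ge1$, \eqref{limit} holds, and the strong mixing coefficients satisfy $\alpha_{\rm mix}(l)=O(l^{-c})$ for some $c>0$. For fixed $r$, the coupling in \eqref{model} can be chosen so that $\max_{1\le j\le n}\|\varepsilon_j^{(1)}\|_2\to0$ as $m\to\infty$.

\noindent{\rm(b)} Suppose the $X_t\ge1$ are iid and $\log U(y)=\mathrm{const}+\gamma\log y+O(y^\rho)$ with $\rho<0$. The coupling can be chosen so that $\eta=O((m/r)^\rho+r/m)$ for $r\le m/2$.

\noindent{\rm(c)} For every $\gamma$ and every shape with $N\le n$, there is a stationary $r$-dependent sequence with $F(x)=\exp(-\mu x^{-1/\gamma})$ such that the total variation distance between the laws of $(X_{m,j})_{j\le n}$ and $((m+r)^\gamma\tau_j^{-\gamma})_{j\le n}$ is at most $2n^3/m$. The sequence is iid if $N=1$.
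\end{lemma}

\begin{proof}
(a) By Skorokhod's representation, it suffices to bound the third absolute moments of $\xi_j=\log(X_{m,j}/U(m))$. Potter's bounds give $P(\xi_1>v)\le m\{1-F(U(m)e^v)\}\le Ce^{-v/(2\gamma)}$ for $v\ge0$. Also $\xi_n\ge-C\log m$.

For $v_0\le v\le C\log m$, choose $d=\lfloor v\rfloor$ stretches of the block of length $l=\lfloor m/(2d)\rfloor$, separated by gaps of length $l$. Potter's bounds give $U(m)e^{-v}\le Cv^{2\gamma}e^{-v}U(l)$. By \eqref{limit}, for large $v_0$ and $m$, the probability that a given stretch has fewer than $n$ values above $U(m)e^{-v}$ is at most $1/2$. Hence $P(\xi_n\le-v)\le2^{-d}+d\,\alpha_{\rm mix}(l)$, and the moment bound follows.

(b) With $\Gamma_0=0$, put $E_j=\sum_{l=1}^j(\Gamma_l-\Gamma_{l-1})/(m-l+1)$ and $W_j=1-e^{-E_j}$. By R\'enyi's representation we may take $X_{m,j}=U(1/W_j)$. For $j\le n$ we have $\Gamma_j/m\le E_j\le\Gamma_j/(m-r)$ and $0\le\log(E_j/W_j)\le E_j$. So $\|\log(mW_j/\Gamma_j)\|_2=O(r/m)$ and $\|W_j^{-\rho}\|_2=O((m/r)^\rho)$. Since $\varepsilon_0=O(m^\rho)$, the claim follows.

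(c) Take independent copies $(\Gamma_{t,l},Q_{t,l})_l$ of the marked Poisson process, one for each $t\in\mathbb Z$, and set
\[
X_s=\max_{0\le j\le r}\ \sup_{l\ge1}\ \{Q_{s-j,l}(j+1)/\Gamma_{s-j,l}\}^\gamma .
\]
This sequence is stationary and $r$-dependent, is iid if $N=1$, and has the stated margin. The points $(m+r)\Gamma_{t,l}$ with $1-r\le t\le m$ form a unit rate Poisson process with iid uniform labels $t$.

Suppose that the labels of its first $n$ points lie in $[1,m-r]$ and are more than $r$ apart. Then their clusters occupy distinct positions in the block, and every other contribution is smaller than each of these $n$ cluster maxima. So $X_{m,j}=(m+r)^\gamma\tau_j^{-\gamma}$ for $j\le n$. The supposition fails with probability at most $\{2rn+\binom n2(2r+1)\}/m\le2n^3/m$.
\end{proof}

\pf{bias} Lemma~\ref{counts} gives $\E D_j=\gamma h_j$, so $r(1-\E\widehat\gamma/\gamma)=\sum_{j=1}^r(1-jh_j)$. By \eqref{gf}, this is the coefficient of $z^r$ in
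\[
\frac{zR'(z)}{(1-z)R(z)}=\frac{zR'(z)}{1-\E z^N}=\sum_{j\ge1}jP(N>j)z^j\sum_{l\ge0}u_lz^l .
\]
This proves the formula for $\kappa_r$. If $0<P(N=1)<1$, the term with $j=1$ is positive, and $u_l\to1/\mu$ by the renewal theorem. The limit follows by dominated convergence if $\E N^2<\infty$, and by Fatou's lemma otherwise. \qed

\pf{exact} (a) By Lemma~\ref{counts} and the Cauchy--Schwarz inequality,
\[
\E\sum_{j=1}^r|D_j/\gamma-h_j|\le2\sqrt{r/k}+2r\eta .
\]
Markov's inequality gives the coverage bound.

Let $g_1\le g_2$ belong to $I(\delta)$, and put $a=g_1/g_2$. Increasing $\delta$ by an arbitrarily small amount, we can choose $N',N''\in\cC$ which satisfy the defining inequalities for $g_1$ and $g_2$, respectively. Then the polynomial $J(z)=\sum_{j=1}^r\{ah_j(N')-h_j(N'')\}z^j$ has coefficients whose absolute values sum to at most $a\delta+\delta\le2\delta$. The absolute values of the coefficients of $e^{J(z)}-1$ therefore sum to at most $\delta'=e^{2\delta}-1$. Modulo $z^{r+1}$, \eqref{gf} gives
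\[
\sum_jP(N''>j)z^j=(1-z)^{-1}\exp\Big(-a\sum_lh_l(N')z^l\Big)e^{J(z)} .
\]
By Lemma~\ref{sibuya}, $P(N''>j)\ge P(S_a>j)-\delta'$ for $1\le j\le r$. Put $b=a+r\delta'$. If $b\le1$, then \eqref{slope} gives $P(N''>j)\ge P(S_b>j)$ for $j\le r$. So $\min(S_b,n)$ is stochastically smaller than $N''$ and belongs to $\cC$, whence $b\ge a_r$. If $b>1$, the inequality $b\ge a_r$ is trivial.

(b) Let $Z_i$ be independent copies of the variable $Z$ in Lemma~\ref{mimic}. With $N=1$ and $b_i=\gamma\log Z_i$, the observations are
\[
Y_j^{(i)}=-\frac\gamma a\log\{(\Gamma_j^{(i)}/Z_i)^a\}.
\]
By that lemma, they have the law of the limiting model with index $\gamma'=\gamma/a$, cluster size $\min(S_a,n)$, and $b_i=\gamma'\log\mu'$, where $\mu'=\E\min(S_a,n)$. This cluster size is in $\cC$, since $a>a_r$ and $\cC$ is hereditary.

(c) Let $a_r<a<1$ and $t<\frac12\log(1/a)$. For any estimator $g$, the events $|\log(g/\gamma)|\le t$ and $|\log(g/\gamma')|\le t$ are disjoint. A probability bound which holds for all fixed $b_i$ also holds for random $b_i$. By (b), an estimator achieving error $t$ would give both events probability at least $1-\alpha>1/2$ under the same law. This proves the lower bound.

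For the upper bound take $\delta=2\alpha^{-1}\sqrt{r/k}$. We may assume $4r\delta<a_r$, as otherwise the bound is infinite. Then $e^{2\delta}-1\le4\delta$. Let $g$ be the geometric mean of the infimum and supremum of $I(\delta)$, with $g=1$ if this set is empty, and apply (a). \qed

\pf{root} Regard $R_r$ as a function $R_r(x;D)$ of $x$ and $D=(D_1,\dots,D_r)$, and let $h=(h_1,\dots,h_r)$. By Lemma~\ref{sibuya},
\[
R_r(1/\gamma;\gamma h)=P(N>r)=0,\qquad R_r(a/\gamma;\gamma h)\ge(1-a)/r\quad(0\le a\le1).
\]
Thus $1/\gamma$ is the smallest positive root of $R_r(\cdot\,;\gamma h)$, and it is simple. By the implicit function theorem and positivity to the left of this root, the smallest positive root exists and is a smooth function of $D$ near $\gamma h$. At $(1/\gamma,\gamma h)$,
\[
\frac{\partial R_r}{\partial D_j}=-\frac{P(N>r-j)}\gamma,\qquad \frac{\partial R_r}{\partial x}=-\gamma\sum_{j=1}^rh_jP(N>r-j)=-\gamma\,\E H .
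\]
By Lemma~\ref{counts} and $\sqrt k\,\eta\to0$, the vector $\sqrt k(D-\gamma h)$ has the same normal limit as in the limiting model. The delta method gives
\[
\widetilde\gamma-\gamma=\frac1{\E H}\sum_{j=1}^rP(N>r-j)(D_j-\gamma h_j)+O_p(k^{-1}),
\]
which proves the first limit. It also gives $\widetilde\mu=\mu+O_p(k^{-1/2})$. Since $\bar Y_1=\bar b-\gamma(\log\mu-c_E)+O_p(k^{-1/2})$, we obtain
\[
\log\widetilde x_p-\log x_p=|\log(mp)|(\widetilde\gamma-\gamma)+O_p(k^{-1/2}),
\]
and the second limit follows. \qed

\pf{minimax} (a) By \eqref{model},
\begin{equation}\label{decomp}
\log\widehat x_{p,w}-\log x_p=\lambda(\widehat\gamma_w-\gamma)+\Delta,\qquad
\Delta=\bar B-\bar b+\gamma\sum_jw_j\psi(j+1)-\gamma\varepsilon_0 .
\end{equation}
Since $\|\bar\varepsilon_j\|_2\le\eta$, \eqref{abel} gives $\|\bar T-\bar T^\circ\|_2+\|\bar B-\bar B^\circ\|_2\le C\gamma\eta$. The biases of $\bar T^\circ$ and $\bar B^\circ$ are bounded by \eqref{means} and Lemma~\ref{taper}. Their variances are bounded by Lemma~\ref{moments} and the independence of the blocks. Hence
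\begin{equation}\label{risk}
\|\widehat\gamma_w-\gamma\|_2+\|\Delta\|_2\le C\gamma\big((kr)^{-1/2}+r^{1-q}+\eta\big),
\end{equation}
with $e^{-cr}$ in place of $r^{1-q}$ for the exponential class. As $0<\lambda\le L$ and $L\ge\log2$, part (a) follows.

(b) Let $\mathcal R$ be the supremum of the risk of the estimator in question, which we may assume finite. We bound $\mathcal R$ from below by each of the two terms in turn.

First use the two models in the proof of Theorem~\ref{exact}(b), with $a_r<a<1$ and $\epsilon=1-a$. Every estimator has the same mean under both. For an estimator of $\gamma$ this gives $\gamma'\epsilon=\gamma'-\gamma\le(\gamma+\gamma')\mathcal R$, so $\mathcal R\ge\epsilon/2$. The two values of $\log x_p$ are
\[
y=\frac\gamma k\sum_{i=1}^k\log Z_i-\gamma\log(mp),\qquad y'=\gamma'\log\mu'-\gamma'\log(mp).
\]
By \eqref{meanS} and $1+\epsilon/l\ge(1+1/l)^\epsilon$, we have $\mu'\ge n^\epsilon$. By Lemma~\ref{mimic}, $\gamma\,\E\log Z=\gamma'\epsilon c_E$. Since $L\ge\log2$, every estimator of $\log x_p$ therefore satisfies
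\[
(\gamma+\gamma')L\,\mathcal R\ge y'-\E y\ge\gamma'\epsilon(L-c_E)\ge\gamma'\epsilon L/7 .
\]
In both problems $\mathcal R\ge(1-a_r)/14$. By Section~\ref{examples}(c), this is at least $cr^{1-q}$ for the moment class and $cre^{-\nu r}$ for the exponential class.

Next take $N=1$ and $b_i=\gamma\log n$. Then $\log x_p=\gamma L$, so the two estimation problems coincide. One block consists of $-\gamma W_1,\dots,-\gamma W_n$, where the variables $W_j=\log(\Gamma_j/n)$ have joint density $n^n\exp(\sum_jx_j-ne^{x_n})$ on $x_1<\dots<x_n$. The Kullback--Leibler divergence between the laws of one block under $\gamma=1$ and $\gamma=1/(1+t)$ is
\[
\mathrm{KL}(t)=-n\log(1+t)-t\sum_j\E W_j+n\,\E\big(e^{(1+t)W_n}-e^{W_n}\big).
\]
It is nonnegative on $(-1,\infty)$ and vanishes at $0$, so $\mathrm{KL}'(0)=0$. For $0\le t\le1$,
\[
\mathrm{KL}''(t)\le n+n\,\E\big(W_n^2e^{(1+t)W_n}\big)\le Cn\{1+\E(\Gamma_n/n)^3\}\le Cn .
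\]
With $t=c(kr)^{-1/2}$ and $c$ small, the divergence for $k$ blocks is at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. So under one of the two laws, the estimator misses its target by at least half the distance between the two targets with probability at least $1/4$. This gives $\mathcal R\ge c(kr)^{-1/2}$ and completes the proof. \qed

\pf{wilks} In the exponential case take $q=3$ when applying Lemma~\ref{moments}. Put $\sigma_r^2=\Var(T_1^\circ)$. By Lemmas~\ref{moments} and~\ref{nondeg}, $\sigma_r^2$ is of exact order $\gamma^2/r$, and the iid variables $\zeta_i=(T_i^\circ-\E T_i^\circ)/\sigma_r$ have bounded $q$-th moments. By \eqref{decomp},
\[
Z_i:=\frac{z_i(y_0)}{\sigma_r}=\zeta_i+\omega_i,\qquad
\omega_i=\frac{(T_i-T_i^\circ)+(\E T_i^\circ-\gamma)+\Delta/\lambda}{\sigma_r}.
\]
We bound the three terms of $\omega_i$. By \eqref{abel}, $\|T_i-T_i^\circ\|_2\le C\gamma\sqrt k\,\eta$ and $\|\bar T-\bar T^\circ\|_2\le C\gamma\eta$. By Lemma~\ref{taper} and the condition on $k$, $\E T_i^\circ-\gamma=o(\gamma(kr)^{-1/2})$. By \eqref{risk}, $\|\Delta\|_2=O(\gamma(kr)^{-1/2})$, while $\lambda\ge\log(\beta n)\to\infty$. It follows that $\sqrt k\,\bar\omega\tp0$ and $k^{-1}\sum_i\omega_i^2\tp0$. Lyapunov's theorem and the moment bound for $\zeta_i$ now give
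\begin{equation}\label{three}
\max_i|Z_i|=o_p(\sqrt k),\qquad \frac1k\sum_iZ_i^2\tp1,\qquad \frac1{\sqrt k}\sum_iZ_i\td N(0,1).
\end{equation}
Hence $s_k/\sigma_r\tp1$. Since $\bar z(y_0)=(\log\widehat x_{p,w}-y_0)/\lambda$, the normal limit follows.

If the $Z_i$ did not take both signs, we would have $k^{-1}\sum_iZ_i^2\le|\bar Z|\max_i|Z_i|=o_p(1)$. So zero is interior to their convex hull with probability tending to one. Under \eqref{three}, the expansion in Owen~\cite[Section 11.2]{Owen} gives
\[
\mathcal L(y_0)=\Big(\sum_iZ_i\Big)^2\Big/\sum_iZ_i^2+o_p(1)\td\chi_1^2 .
\]
Finally, the added point $-d_k\bar Z$ is $o_p(\sqrt k)$. So \eqref{three} also holds for the enlarged set of $k+1$ points, and $\mathcal{AL}(y_0)\td\chi_1^2$. \qed

\begin{thebibliography}{99}

\bibitem{BS} Basrak, B. and Segers, J. (2009). Regularly varying multivariate time series. {\em Stochastic Processes and their Applications}, {\bf 119}, 1055--1080.

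\bibitem{BD} Brunet, \'E. and Derrida, B. (2011). A branching random walk seen from the tip. {\em Journal of Statistical Physics}, {\bf 143}, 420--446.

\bibitem{BH} B\"ucher, A. and Haufs, E. (2025). Extreme value analysis based on blockwise top-two order statistics. arXiv:2502.15036.

\bibitem{CVA} Chen, J., Variyath, A. M. and Abraham, B. (2008). Adjusted empirical likelihood and its properties. {\em Journal of Computational and Graphical Statistics}, {\bf 17}, 426--443.

\bibitem{CLZ} Chen, L., Li, D. and Zhou, C. (2022). Distributed inference for the extreme value index. {\em Biometrika}, {\bf 109}, 257--264.

\bibitem{CDM} Cs\"org\H{o}, S., Deheuvels, P. and Mason, D. (1985). Kernel estimates of the tail index of a distribution. {\em The Annals of Statistics}, {\bf 13}, 1050--1077.

\bibitem{DPS} Daouia, A., Padoan, S. A. and Stupfler, G. (2021). Optimal pooling and distributed inference for the tail index and extreme quantiles. arXiv:2111.03173.

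\bibitem{DH} Davis, R. A. and Hsing, T. (1995). Point process and partial sum convergence for weakly dependent random variables with infinite variance. {\em The Annals of Probability}, {\bf 23}, 879--917.

\bibitem{DPR} Davydov, Yu., Paulauskas, V. and Ra\v ckauskas, A. (2000). More on $P$-stable convex sets in Banach spaces. {\em Journal of Theoretical Probability}, {\bf 13}, 39--64.

\bibitem{Drees} Drees, H. (2003). Extreme quantile estimation for dependent data, with applications to finance. {\em Bernoulli}, {\bf 9}, 617--657.

\bibitem{Feller} Feller, W. (1943). On a general class of ``contagious'' distributions. {\em The Annals of Mathematical Statistics}, {\bf 14}, 389--400.

\bibitem{Hill} Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. {\em The Annals of Statistics}, {\bf 3}, 1163--1174.

\bibitem{Hsing} Hsing, T. (1991). On tail index estimation using dependent data. {\em The Annals of Statistics}, {\bf 19}, 1547--1569.

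\bibitem{Mori} Mori, T. (1976). Limit laws for maxima and second maxima from strong-mixing processes. {\em The Annals of Probability}, {\bf 4}, 122--126.

\bibitem{Nickell} Nickell, S. (1981). Biases in dynamic models with fixed effects. {\em Econometrica}, {\bf 49}, 1417--1426.

\bibitem{Owen} Owen, A. (2001). {\em Empirical Likelihood}. Chapman and Hall.

\bibitem{Paul} Paulauskas, V. (2003). A new estimator for a tail index. {\em Acta Applicandae Mathematicae}, {\bf 79}, 55--67.

\bibitem{Qi} Qi, Y. (2010). On the tail index of a heavy tailed distribution. {\em Annals of the Institute of Statistical Mathematics}, {\bf 62}, 277--298.

\bibitem{QXY} Qi, Y., Xie, M. and Yang, J. (2023). Inference of high quantiles of a heavy-tailed distribution from block data. {\em Statistics}. doi:10.1080/02331888.2023.2228442.

\bibitem{Ruelle} Ruelle, D. (1987). A mathematical reformulation of Derrida's REM and GREM. {\em Communications in Mathematical Physics}, {\bf 108}, 225--239.

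\bibitem{SvH} Steutel, F. W. and van Harn, K. (1979). Discrete analogues of self-decomposability and stability. {\em The Annals of Probability}, {\bf 7}, 893--899.

\bibitem{Weissman} Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. {\em Journal of the American Statistical Association}, {\bf 73}, 812--815.

\end{thebibliography}

\end{document}
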